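# The Most Learnable Factored Utilities for Agents with Finitely Many Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

A private utility is factored if, in every context, it ranks an agent's moves as the world utility does. Its learnability is its signal-to-noise ratio. Wolpert optimized learnability over the additive part of a factored utility, obtaining the Aristocrat Utility (AU), and left the nonlinear part unoptimized. We carry out the full optimization for agents with finitely many moves.

When the distribution of contexts is known, we give an exact formula for the supremum of learnability. When it is unknown but $n$ independent contexts have been observed, we construct a "Pooled Utility". Consider the functions of those contexts that are weakly factored (extra ties are allowed) and preserve expected differences between moves under every distribution. Among them the Pooled Utility is the most learnable, for all distributions and all pairs of moves at once. It equals AU for $n=1$. For $n\ge2$ it has strictly less noise, provided AU is noisy and the world utility has no ties. For bounded world utilities its noise is within $O(n^{-1/2})$ of the least that is possible, with the same expected differences, when the distribution is known. That rate is sharp for three or more moves. We also compute the gain over AU in large systems whose rankings are asymptotically uniform. Finally, under nondegeneracy conditions, a variant gives unbiased policy gradients with strictly less variance than the optimal baseline.

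## Introduction

The designer of a collective gives each agent a private utility, hoping that the agents will then drive up a world utility $G$. The theory in [13] asks two things of that utility. It should be **factored**, so that a move that helps the agent also helps $G$. It should also be **learnable**, so that the effect of the move can be seen through the fluctuations of the rest of the system.

The main design result of that theory is [13, Thm. 9], which formalizes the earlier work in [14]. Every factored utility has the form $F_r(G)-D(r)$, where $r$ is the agent's context and $F_r$ is increasing. For fixed $F$ the theorem identifies the most learnable $D$, and taking $F_r$ to be the identity gives AU. Footnote 48 of [13] observes that a nonlinear $F_r$ might do better, but the best $F$ is not determined there.

Later work in reinforcement learning has also optimized the additive term, under the name of a baseline [4, 11]. The counterfactual baseline of [3] is essentially AU. The closest result to ours is that of Kuba et al. [6], who find the baseline minimizing the variance of a multi-agent policy gradient. Two other lines of work go beyond baselines. Rank transformations of rewards [12] preserve order, but in general they change the expected gradient. Action-dependent control variates, recently optimized in [15], preserve the expected gradient, but they add a correction to the learner's update and so are not choices of private utility.

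This paper optimizes $F$ and $D$ together. Section 1 solves the problem when the distribution of contexts is known. Section 2 contains the main result, which keeps the most useful feature of AU: one utility is optimal for every distribution and every pair of moves. Section 3 measures the gain in large systems and compares it with the optimal baseline. All proofs of theorems are in the appendices.

Several of our tools are classical. Isotonic regression is treated in [9], and maximizing a variance ratio under order restrictions goes back at least to [2]. Our symmetrization argument is that of Halmos [5] and Lehmann and Scheffé [7]; unbiased estimation of this kind is applied to polynomial rewards in [8]. The boundedness argument in Lemma 1 is inspired by the perceptron theorem of Block and Levin [1]. The harmonic numbers in our formulas come from an identity of Soloff, Guntuboyina and Pitman [10].

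Throughout, the move set is finite, and the designer can evaluate $G$ at every move in an observed context, as AU also requires. Our conclusions concern learnability and gradient variance. We do not use the three behavioral premises of [13], and we make no claim about its expected intelligence.

## 1 Factoredness and Learnability

### (i) Moves, contexts and noise

Fix an agent with a set $X$ of $m\ge2$ **moves**. Its **context** $r\in\rho$ specifies everything else that determines $G(x,r)$. Fix a distribution $f$ with full support on $X$, and give $\mathbb R^X$ the inner product
$$\langle u,v\rangle=\sum_x f(x)u(x)v(x),$$
with norm $\|\cdot\|$. Write $\mathbf 1_T$ for the indicator of $T\subseteq X$, and $\mathbf 1=\mathbf 1_X$. Let $V$ be the subspace orthogonal to $\mathbf 1$, and let $u^\circ=u-\langle u,\mathbf 1\rangle\mathbf 1$.

We regard a utility as a vector in $\mathbb R^X$ that depends on the context. In this notation AU is
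$$A_r=G(\cdot,r)^\circ .$$

Contexts are drawn from a distribution $P$, written $P(r\mid l)$ in [13]. We always assume $E\|A_r\|^2<\infty$, and we set
$$\mu=EA_r,\qquad \sigma^2=E\|A_r-\mu\|^2 .$$
Private utilities are measurable, and square-integrable under the distribution being discussed. The **noise** of $U$, and its **learnability** for distinct moves $a,b$, are
$$W(U)=\sum_x f(x)\operatorname{Var}U(x),\qquad \Lambda(U;a,b)=\frac{EU(a)-EU(b)}{\sqrt{W(U)}} .$$
We take $0/0=0$ and allow infinite values. The noise of AU is $\sigma^2$.

### (ii) The cone of factored utilities

The **ranking** of $r$ is the weak order that $G(\cdot,r)$ induces on $X$. We say there are **no ties** if that order is strict almost surely. A utility is factored if it induces the same ranking as $G$ in every context. It is **weakly factored** if in each context $r$ it lies in the closed cone
$$K_r=\{u:\ G(x,r)\ge G(y,r)\Rightarrow u(x)\ge u(y)\ \ \forall x,y\}.$$
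If $U$ is weakly factored, then $(1-\varepsilon)U+\varepsilon A_r$ is factored for $0<\varepsilon\le1$. So the weak notion only adds limits of factored utilities.

Let $\Pi_r$ be the nearest-point projection onto $K_r$, known as **isotonic regression**. It lists the moves in the order given by $G(\cdot,r)$ and averages the entries over blocks until that order is respected. We will also need the constants
$$H_m=\sum_{k=1}^m\frac1k,\qquad \kappa=\frac{H_m-1}{m-1}\le\frac12 .$$

### (iii) The optimum for a known distribution

Let $\Lambda^*(a,b)$ be the supremum of $\max\{\Lambda(U;a,b),0\}$ over all factored utilities, that is, over both $F$ and $D$.

**Theorem 1**

i) *Let $\eta=\min\{E\|v-\Pi_rv\|^2:\ v\in\mathbb R^X,\ v(a)-v(b)=1\}$. Then*
$$\Lambda^*(a,b)^2=\frac1\eta-\frac1{f(a)}-\frac1{f(b)} .$$
*If this is positive and $v$ is a minimizer, the weakly factored utility $\Pi_rv$ has learnability $\Lambda^*(a,b)$.*

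ii) *Suppose $f$ is uniform and there are no ties. Then the average of $\Lambda^*(a,b)^2$ over ordered pairs of distinct moves is at least*
$$\frac{2m(H_m-1)}{m-H_m}.$$
*Every pair has exactly this value when all $m!$ strict rankings are equally likely.*

So the optimum depends on $G$ only through the distribution of its rankings, and the bound in (ii) does not involve the size of the collective.

However, this utility is tuned to $P$ and to the pair $(a,b)$. It can even favor $a$ when $G$ favors $b$ on average. The next section removes both defects.

## 2 The Pooled Utility

### (i) Memory and calibration

A designer who does not know $P$ will usually have seen earlier contexts. Let $r_1,\dots,r_n$ be independent draws from $P$, the last being the current one. A utility with **memory** $n$ is a function $U(r_1,\dots,r_n)\in\mathbb R^X$. It is weakly factored if it always lies in $K_{r_n}$. This is the earlier notion, with the list of $n$ contexts serving as an enlarged context. Such a utility does not depend on the agent's own moves at other steps.

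Call $U$ **calibrated** if $EU^\circ=EA_r$ for every finitely supported $P$ on $\rho$. This says that $U$ has the same expected differences between moves as $G$, whatever the rest of the system is doing. Every utility $G-D$ with $D$ independent of the move is calibrated. This includes the team game, the Wonderful Life Utility and AU.

Given $r_1,\dots,r_n$, consider the problem
$$\text{minimize }\sum_i\|u_i\|^2\quad\text{subject to}\quad u_i\in K_{r_i},\qquad \sum_iu_i=\sum_iA_{r_i}. \tag{1}$$
It is strictly convex, and $u_i=A_{r_i}$ is feasible, so it has a unique solution. The **Pooled Utility** is $\mathrm{PU}_n=u_n$. Write $W_n$ for its noise.

Intuitively, (1) takes the total that AU would pay for each move and spreads it over the contexts as evenly as their rankings permit. The definition involves neither $P$ nor a pair of moves.

### (ii) Optimality

**Theorem 2**

i) *$\mathrm{PU}_n$ is weakly factored and calibrated. There is a $v\in V$ with $\sum_i\Pi_{r_i}v=\sum_iA_{r_i}$, and for any such $v$ the solution of (1) is $u_i=\Pi_{r_i}v$.*

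ii) *Let $U$ be any weakly factored, calibrated utility with memory $n$. Then for every $P$,*
$$W(U)\ge W_n,\qquad |\Lambda(U;a,b)|\le|\Lambda(\mathrm{PU}_n;a,b)|\quad\forall\,a\ne b .$$
*The noises are equal only if $U-\mathrm{PU}_n$ is almost surely a fixed multiple of $\mathbf 1$.*

iii) *$\mathrm{PU}_1$ is AU. Moreover $\sigma^2=W_1\ge W_2\ge\cdots$ and $W_n\ge\sigma^2/n$. If there are no ties and $\sigma>0$, then $W_n<\sigma^2$ for all $n\ge2$.*

The optimality of AU among utilities $G-D$ is contained in the case $n=1$. Under the conditions in (iii), a single remembered context already suffices to beat AU. This does not depend on allowing extra ties: for $0<\varepsilon<1$ the utility $(1-\varepsilon)\mathrm{PU}_n+\varepsilon A_{r_n}$ is factored and calibrated, and by convexity its noise is at most $(1-\varepsilon)W_n+\varepsilon\sigma^2$.

The bound $\sigma^2/n$ is attained when all contexts have the same ranking, since each $u_i$ is then the sample mean of AU.

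### (iii) Example: two moves

Let $X=\{a,b\}$ and $\Delta_i=G(a,r_i)-G(b,r_i)$. Suppose $\sum_j\Delta_j>0$, and let $k$ be the number of positive $\Delta_j$. By Thm. 2(i),
$$u_i(a)-u_i(b)=\begin{cases}\frac1k\sum_j\Delta_j&\text{if }\Delta_i>0,\\[2pt] 0&\text{otherwise.}\end{cases}$$
Opposing payments cancel, and what remains is divided equally. Like the collapsed utility of [13, Thm. 5], this discards the size of the individual gaps. Here the scale is set by the data so as to keep the utility calibrated.

### (iv) The cost of not knowing the distribution

Let $W_\infty$ be the least noise of a weakly factored utility with memory 1 and mean $\mu$, where the utility may be designed with full knowledge of $P$. Memory would not help such a designer, since averaging over the earlier contexts keeps the mean and does not increase the noise.

**Theorem 3**

i) *For every $P$, $W_n$ decreases to $W_\infty$.*

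ii) *There is a constant $C$, depending only on $m$ and $f$, such that if $\|A_r\|\le B$ for all $r$, then for all $P$ and $n$,*
$$\|\mathrm{PU}_n\|\le CB,\qquad W_n-W_\infty\le \frac{CB^2}{\sqrt n}.$$

iii) *For every $m\ge3$ and every $f$, there are a $\{0,1\}$-valued $G$, a distribution $P$ and a constant $c>0$ such that $W_n-W_\infty\ge c/\sqrt n$ for all $n$.*

By Thm. 2, the lower bound in (iii) applies to every weakly factored, calibrated utility with memory $n$. The first bound in (ii) shows that pooling does not rely on enormous payments in rare contexts. We have not tried to optimize $C$.

## 3 Large Systems

### (i) The size of the gain

Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of
$$\varphi(v)=E\|\Pi_rv\|^2$$
over unit vectors $v\in V$. For given $f$ they depend only on the distribution of rankings.

**Theorem 4** *Put $M_n=\|\mu\|^2+\sigma^2/n$.*

i) *Let $0<\varepsilon<\kappa_-$ and $\delta=2(17/\varepsilon)^{m-1}e^{-(n-1)\varepsilon^2/8}$. Then*
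$$\frac{1-n\delta}{\kappa_++\varepsilon}\,M_n\ \le\ W_n+\|\mu\|^2\ \le\ \Big(\frac1{\kappa_--\varepsilon}+n\delta\Big)M_n .$$

ii) *Fix $m$ and take $f$ uniform. Consider a sequence of systems whose distribution of rankings tends to the uniform distribution on strict rankings, and let $n\to\infty$ along it at any rate. Then*
$$W_n=(1+o(1))\left[\frac{m-H_m}{H_m-1}\,\|\mu\|^2+\frac{m-1}{H_m-1}\,\frac{\sigma^2}{n}\right].$$

In the setting of (ii), as long as $n\|\mu\|^2=o(\sigma^2)$, pooling multiplies the squared learnability of AU by $(1+o(1))\kappa n$. By Thm. 2, no weakly factored, calibrated utility with the same memory does better.

### (ii) PU in spin glasses

Take $f$ uniform, and let the agent be an $m$-state Potts spin coupled to $N$ others:
$$G(x,r)=h(x)+\sum_{j=1}^NJ_j\,\mathbf 1\{z_j=x\}+g(r),\qquad r=(z_1,\dots,z_N).$$
Here $h$ is fixed, each $J_j=\pm1$, and the $z_j$ are independent and uniform. Then $\mu=h^\circ$ and $\sigma^2=N(m-1)/m^2$. So when $h(a)\neq h(b)$, the learnability of AU is of order $N^{-1/2}$, and no utility $G-D$ does better.

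By the central limit theorem, $A_r/\sqrt N$ tends to an isotropic Gaussian on $V$. Its ranking therefore tends to the uniform one, and Thm. 4(ii) applies. With $n=N$, the noise of PU tends to a finite positive constant. Its learnability thus has a nonzero limit as the system grows.

### (iii) Gradient ascent

Pooled payments at different steps are correlated, so a gain in learnability need not give an equal gain to a learner that averages them. We now account for that correlation exactly, for a Monte Carlo gradient learner of the kind considered in [13, App. E] and [6].

The agent draws $x_1,\dots,x_n$ from $f$, independently of one another and of the contexts. Let $s(x)\in\mathbb R^d$ be the gradient of $\log f(x)$ in the agent's parameters, so that $\sum_xf(x)s(x)=0$. Assume that the $s(x)$ are nonzero and not all parallel. This holds for the softmax parameterization when $m\ge3$.

A **scheme** consists of payments $U_i(r_1,\dots,r_n)\in K_{r_i}$, computed at the end of the batch. The agent forms
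$$\hat g=\frac1n\sum_iU_i(x_i)s(x_i).$$
With $|\cdot|$ the Euclidean norm, define
$$Lu=\sum_xf(x)u(x)s(x),\qquad Q(u)=\sum_xf(x)u(x)^2|s(x)|^2-|Lu|^2 .$$
The gradient of expected world utility is $L\mu$. A scheme is **unbiased** if $E\hat g=L\mu$ for every finitely supported $P$. Its variance is $E|\hat g-E\hat g|^2$.

A **baseline scheme** has $U_i=A_{r_i}-D_i\mathbf 1$, where $D_i$ is any function of the contexts. The best of these is the optimal baseline of [6], specialized to a single state. The counterpart of (1) is
$$\text{minimize }\sum_iQ(u_i)\quad\text{subject to}\quad u_i\in K_{r_i},\qquad L\sum_iu_i=L\sum_iA_{r_i}. \tag{2}$$

**Theorem 5** *Under the assumptions of this subsection:*

i) *The solution of (2) is an unbiased scheme. For every $P$, it has the least variance of all unbiased schemes.*

ii) *If $n\ge2$, there are no ties and $\sigma>0$, its variance is strictly less than that of the best baseline scheme.*

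iii) *For softmax with uniform $f$ and $m\ge3$, it coincides with the solution of (1), and its variance is*
$$\frac1n\Big[\frac{\sigma^2}m+\Big(1-\frac2m\Big)\big(W_n+\|\mu\|^2\big)\Big].$$
*If in addition the hypotheses of Thm. 4(ii) hold and $\|\mu\|/\sigma\to0$, the variance of the best baseline scheme divided by this variance tends to $m-1$.*

The term $\sigma^2/(mn)$ is the variance of $\frac1n\sum_iLA_{r_i}$, the estimate formed by an agent that sees the payoffs of all its moves. So in the Potts glass with $m\ge3$, as $n,N\to\infty$, one weakly factored scalar per step does asymptotically as well as that full feedback.

## A Three Lemmas

Write $\hat A=\frac1n\sum_iA_{r_i}$, and in general use a hat for quantities computed from the empirical distribution of $r_1,\dots,r_n$. The cone and the projection depend only on the ranking $\tau$, so we also write $K_\tau$ and $\Pi_\tau$. Let $p_\tau$ be the probability of $\tau$, and when $p_\tau>0$ let $A_\tau=E(A_r\mid\tau)$.

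Projection onto a closed convex cone satisfies
$$\langle v-\Pi_rv,u\rangle\le0\quad\forall u\in K_r,\qquad \langle v-\Pi_rv,\Pi_rv\rangle=0. \tag{3}$$
Since $\pm\mathbf 1\in K_r$, it follows that $\Pi_r$ maps $V$ into $V$.

**Lemma 1** *Let $S$ be the least value of $E\|U\|^2$ over weakly factored $U$ with memory 1 and mean $\mu$, so that $S=W_\infty+\|\mu\|^2$.*

i) *There is a $v\in V$ with $E\Pi_rv=\mu$. For any such $v$, the utility $\Pi_rv$ is the almost surely unique minimizer, and $v$ attains the maximum in*
$$S=\max_{v\in V}\,[2\langle v,\mu\rangle-\varphi(v)]. \tag{4}$$

ii) *Such a $v$ can be chosen with $\|v\|\le C_0\max_{\tau:p_\tau>0}\|A_\tau\|$, where $C_0$ depends only on $m$ and $f$.*

**Proof:** Only rankings with $p_\tau>0$ are considered. Minimize $\sum p_\tau\|u_\tau\|^2$ subject to $u_\tau\in K_\tau\cap V$ and $\sum p_\tau u_\tau=\mu$. The choice $u_\tau=A_\tau$ is feasible and the constraints are polyhedral. So there are a minimizer and a Lagrange multiplier $v\in V$. Each $u_\tau$ then minimizes $\|u\|^2-2\langle v,u\rangle$ over $K_\tau\cap V$, which means $u_\tau=\Pi_\tau v$. Hence $E\Pi_rv=\mu$.

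For any $v\in V$ and $u\in K_r$, (3) gives
$$\|u\|^2\ge2\langle v,u\rangle-\|\Pi_rv\|^2+\|u-\Pi_rv\|^2 .$$
So every admissible $U$ satisfies
$$E\|U\|^2\ge2\langle v,\mu\rangle-\varphi(v)+E\|U-\Pi_rv\|^2 .$$
If $E\Pi_rv=\mu$, then $\langle v,\mu\rangle=\varphi(v)$ by (3), so $U=\Pi_rv$ gives equality. This proves (i).

For (ii), let $e_T$ be the unit vector along $\mathbf 1_T^\circ$, for each nonempty proper subset $T$ of $X$. Let $\mathcal T_\tau$ be the chain of nonempty proper upper level sets of $\tau$. The cone $K_\tau\cap V$ is generated by the $e_T$ with $T\in\mathcal T_\tau$. The vector $A_\tau$ is a combination of all these generators with strictly positive coefficients, because each $A_r$ with ranking $\tau$ is.

Take $v$ as in (i), and write $\Pi_\tau v=\sum_{T\in\mathcal T_\tau}\beta_Te_T$ with $\beta_T\ge0$. Nested sets have $\langle e_T,e_{T'}\rangle\ge0$. Together with (3), this gives
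$$\beta_T>0\ \Rightarrow\ \langle v,e_T\rangle=\langle\Pi_\tau v,e_T\rangle>0. \tag{5}$$

There are finitely many families $\mathcal S$ of subsets. So there is a $\chi=\chi(m,f)\ge1$ such that, for each nonempty family, $\|y\|\le\chi\max_{T\in\mathcal S}|\langle y,e_T\rangle|$ whenever $y\in\operatorname{span}\{e_T:T\in\mathcal S\}$. Put
$$\theta_j=(3\chi)^j\max_\tau\|A_\tau\|,\qquad V_j=\operatorname{span}\{e_T:\ |\langle v,e_T\rangle|\le\theta_j\}.$$
These subspaces increase with $j$, and $\dim V=m-1$. Hence $V_j=V_{j+1}$ for some $0\le j\le m-1$.

Let $y$ be the orthogonal projection of $v$ onto that $V_j$, and put $w=v-y$ and $R=\chi\theta_j$. Then $\|y\|\le R$ and $\|A_\tau\|\le R$. Also, since $\theta_{j+1}=3R$, every $T$ satisfies
$$\langle w,e_T\rangle=0\quad\text{or}\quad|\langle v,e_T\rangle|>3R. \tag{6}$$

Define $t_\tau=\langle w,A_\tau-\Pi_\tau v\rangle$, so that $\sum p_\tau t_\tau=0$. Fix $\tau$ and write $u=\Pi_\tau v$. There are two cases.

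I) Some $T\in\mathcal T_\tau$ has $\langle v,e_T\rangle>3R$. Then (3) gives $\|u\|\ge\langle u,e_T\rangle>3R$. It also gives
$$\langle w,A_\tau\rangle\le\langle u,A_\tau\rangle+R^2\le R\|u\|+R^2,\qquad \langle w,u\rangle\ge\|u\|^2-R\|u\| .$$
Therefore $t_\tau\le R^2+2R\|u\|-\|u\|^2<0$.

II) There is no such $T$. By (6), each $T\in\mathcal T_\tau$ has either $\langle w,e_T\rangle=0$ or $\langle v,e_T\rangle<-3R$. In the second event $\langle w,e_T\rangle<0$, and $\beta_T=0$ by (5). Thus $\langle w,u\rangle=0$ and $t_\tau=\langle w,A_\tau\rangle\le0$. Since all coefficients of $A_\tau$ are positive, equality forces $w\perp K_\tau$.

The $t_\tau$ are nonpositive and average to zero, so they all vanish. Hence $w\perp K_\tau$ for every $\tau$, and so $\Pi_\tau y=\Pi_\tau v$. We may therefore replace $v$ by $y$, which proves (ii) with $C_0=\chi(3\chi)^{m-1}$. **QED.**

**Lemma 2** *Let $L$ be any linear map on $\mathbb R^X$ with $L\mathbf 1=0$, let $Q$ be any positive definite quadratic form, and let $(u_1,\dots,u_n)$ solve (2). Let $U$ be weakly factored with memory $n$, and suppose $ELU=L\mu$ for every finitely supported $P$.*

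i) *The average of $LU$ over the $n!$ orderings of its arguments is identically $L\hat A$.*

ii) *For every $P$, $ELU=ELu_n=L\mu$ and $EQ(U)\ge EQ(u_n)$.*

iii) *If $n\ge2$, there are no ties and $\sigma>0$, then $EQ(u_n)<E\min_tQ(A_r-t\mathbf 1)$.*

**Proof:** The solution of (2) is unique, so permuting the contexts permutes the $u_i$. They are therefore identically distributed. They are measurable, since for fixed rankings the solution of a strictly convex quadratic program is piecewise linear in the right-hand side. They are square-integrable, since $\sum Q(u_i)\le\sum Q(A_{r_i})$.

To prove (i), let $h$ be the stated average minus $L\hat A$. It is symmetric and has mean zero under every finitely supported $P$. Fix $r_1,\dots,r_n$ and take $P=\sum_jt_j\delta_{r_j}$. The mean of $h$ is a homogeneous polynomial in $t$ that vanishes on the simplex, and hence everywhere. Its coefficient of $t_1\cdots t_n$ is $n!\,h(r_1,\dots,r_n)$. So $h=0$.

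The equalities in (ii) follow from (i) and from the constraint in (2). For the inequality, let $\tilde u_i$ be the average of $U$ over the orderings that put index $i$ last. Then $\tilde u_i\in K_{r_i}$, and by (i) these vectors are feasible for (2). By convexity,
$$\frac1n\sum_iQ(u_i)\le\frac1n\sum_iQ(\tilde u_i)\le\frac1{n!}\sum_\pi Q\big(U(r_{\pi(1)},\dots,r_{\pi(n)})\big).$$
Now take expectations.

For (iii), let $y_i$ minimize $Q$ on the line $A_{r_i}+\mathbb R\mathbf 1$. These vectors are feasible for (2), and almost surely each lies in the interior of its cone. Since $\sigma>0$, we have $y_1\ne y_2$ with positive probability. On that event, move $y_1$ and $y_2$ toward each other by the same small amount. This preserves feasibility and strictly lowers the objective. **QED.**

**Lemma 3** *If $f$ is uniform and the ranking is uniform over strict rankings, then $\varphi(v)=\kappa\|v\|^2$ for all $v\in V$.*

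**Proof:** We use [10, Coroll. 3.1]. It states that if $Z\in\mathbb R^m$ is exchangeable with finite second moments, then its Euclidean projection onto the nondecreasing vectors has expected squared Euclidean norm
$$\sum_{k=1}^mE\Big(\frac{Z_1+\dots+Z_k}k\Big)^2 .$$
Let $Z$ list the entries of $v$ in the order of the ranking. The $k$th term is the variance of the mean of $k$ draws without replacement, which is $\|v\|^2\frac{m-k}{k(m-1)}$. These terms sum to $m\kappa\|v\|^2$. Dividing by $m$ converts the squared Euclidean norm to ours. **QED.**

## B Proofs of the Theorems

**Proof of Thm. 1:** Put $c=\mathbf 1_a/f(a)-\mathbf 1_b/f(b)$. Then $c\in V$, $\langle c,u\rangle=u(a)-u(b)$, and $\|c\|^2=1/f(a)+1/f(b)$. Define
$$J(U)=2\langle c,EU\rangle-W(U),\qquad \mathcal E(v)=E\|v-\Pi_rv\|^2 .$$
We have $\sup_{t>0}J(tU)=\max\{\Lambda(U;a,b),0\}^2$. So $\Lambda^*(a,b)^2$ is the supremum of $J$ over factored utilities. By continuity it is also the supremum over weakly factored ones.

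Next, $W(U)=\min_vE\|U-(v-c)\|^2$, and
$$2\langle c,u\rangle-\|u-(v-c)\|^2=2\langle c,v\rangle-\|c\|^2-\|u-v\|^2 .$$
For fixed $v$, the best $u\in K_r$ is $\Pi_rv$. Interchanging the two suprema gives
$$\Lambda^*(a,b)^2=\sup_v\,[2\langle c,v\rangle-\mathcal E(v)]-\|c\|^2 . \tag{7}$$
Since $\mathcal E$ is nonnegative and positively homogeneous of degree two, the supremum in (7) is $1/\eta$.

The minimum defining $\eta$ exists, because it is the minimum of the nonnegative quadratic $\sum p_\tau\|v-u_\tau\|^2$ over a polyhedron. Let $v$ attain it. If $\eta>0$, the identity above gives $J(\Pi_rv/\eta)\ge1/\eta-\|c\|^2$, so $\Pi_rv$ is optimal. If $\eta=0$, then $\Pi_rv=v$ almost surely, and its learnability is infinite. This proves (i).

For (ii), $\|c\|^2=2m$, and (3) gives $\mathcal E(v)=\|v\|^2-\varphi(v)$. For a fixed strict ranking, choosing $(a,b)$ uniformly permutes the entries of $c$ uniformly. By Lemma 3, the average of $\mathcal E(c)$ over pairs is therefore $2m(1-\kappa)$. Insert $v=c/(1-\kappa)$ in (7) and average. The result is the lower bound $2m\kappa/(1-\kappa)$, which is the stated value.

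For uniform rankings, $\mathcal E(v)=(1-\kappa)\|v^\circ\|^2$. Hence $\eta=(1-\kappa)/(2m)$ for every pair, and (i) gives equality. **QED.**

**Proof of Thm. 2:** Take $Lu=u^\circ$ and $Q(u)=\|u\|^2$. Centering preserves the constraints of (2) and does not increase its objective, so (1) and (2) have the same solution. Calibration follows from Lemma 2(ii). The rest of (i) is Lemma 1(i), applied to the uniform distribution on the indices $1,\dots,n$.

For (ii), $U^\circ$ is also weakly factored and calibrated. Lemma 2(ii) gives $EU^\circ=\mu$ and $E\|U^\circ\|^2\ge E\|\mathrm{PU}_n\|^2$. Therefore
$$W(U)=E\|U^\circ\|^2-\|\mu\|^2+\operatorname{Var}\langle U,\mathbf 1\rangle\ \ge\ W_n .$$
The numerators of the two learnabilities agree, so the second inequality follows.

If $W(U)=W_n$, then $\langle U,\mathbf 1\rangle$ is almost surely constant and $E\|U^\circ\|^2=E\|\mathrm{PU}_n\|^2$. Apply Lemma 2(ii) to $(U^\circ+\mathrm{PU}_n)/2$. The parallelogram law then gives $U^\circ=\mathrm{PU}_n$ almost surely.

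For (iii), when $n=1$ the constraint forces $u_1=A_{r_1}$. A utility may ignore its oldest context, so (ii) gives $W_{n+1}\le W_n$. By convexity,
$$W_n+\|\mu\|^2=E\,\frac1n\sum_i\|u_i\|^2\ \ge\ E\|\hat A\|^2=\|\mu\|^2+\frac{\sigma^2}n .$$
The strict inequality is Lemma 2(iii). **QED.**

**Proof of Thm. 3:** Let $\hat S=\frac1n\sum\|u_i\|^2$. This is the quantity $S$ of Lemma 1 for the empirical distribution, and $W_n-W_\infty=E\hat S-S$. Insert a maximizer for $P$ into the empirical version of (4) and take expectations. This gives $E\hat S\ge S$.

Conversely, let $\hat v$ be an empirical maximizer supplied by Lemma 1(ii). Inserting it into (4) for $P$ gives
$$\hat S-S\le2\|\hat v\|\,\|\hat A-\mu\|+\|\hat v\|^2\sum_\tau|\hat p_\tau-p_\tau|,\qquad \|\hat v\|\le C_0\max_\tau\|\hat A_\tau\| . \tag{8}$$
By the strong law, this bound on $\hat S-S$ tends to zero almost surely. Also $0\le\hat S\le\frac1n\sum\|A_{r_i}\|^2$, and these sample means are uniformly integrable. Hence $E\hat S\to S$, proving (i).

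For (ii), $\|\mathrm{PU}_n\|=\|\Pi_{r_n}\hat v\|\le C_0B$. Let $\nu$ be the number of weak orders on $X$. By Cauchy–Schwarz,
$$E\|\hat A-\mu\|\le B/\sqrt n,\qquad E\sum_\tau|\hat p_\tau-p_\tau|\le\sqrt{\nu/n}.$$
So (8) gives the claim with $C=2C_0+C_0^2\sqrt\nu$.

For (iii), let $X=\rho=\{1,\dots,m\}$ and $G(x,r)=\mathbf 1\{x=r\}$. With $q=1/(m+1)$, give context 1 probability $2q$ and every other context probability $q$. The cone $K_j\cap V$ is the ray through $A_j=\mathbf 1_j^\circ$. Since $\sum_jA_j=0$, we have $\mu=qA_1$. Put $\omega=\|A_1\|^2$, and for $k=2,3$ put
$$v_k=\frac\omega2\Big(\frac{\mathbf 1_1}{f(1)}-\frac{\mathbf 1_k}{f(k)}\Big).$$
Then $\langle v_k,A_j\rangle$ is $\omega/2$ for $j=1$, is $-\omega/2$ for $j=k$, and is zero otherwise. So $\Pi_1v_k=A_1/2$ and the other projections vanish. Thus $E\Pi_rv_k=\mu$, and Lemma 1 gives $S=\omega q/2$.

Let $\hat p_j$ be the empirical frequency of context $j$. Inserting the better of $v_2$ and $v_3$ into the empirical version of (4) gives
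$$\hat S\ge\omega\big(\tfrac34\hat p_1-\min\{\hat p_2,\hat p_3\}\big).$$
Therefore $E\hat S-S\ge\frac{\omega}{2n}E|Y|$, where $Y=n(\hat p_2-\hat p_3)$. Now $Y$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$, with $EY^2=2qn$ and $EY^4\le3n^2$. By Hölder's inequality,
$$E|Y|\ge\frac{(EY^2)^{3/2}}{(EY^4)^{1/2}}\ge(2q)^{3/2}\sqrt{n/3}.$$
This proves (iii). **QED.**

**Proof of Thm. 4:** Note that $\varepsilon<\kappa_-\le1$, and that
$$0\le W_n+\|\mu\|^2=E\hat S\le E\|A_r\|^2\le nM_n .$$
If $n<4/\varepsilon$, then $\delta>1$ and (i) follows from these bounds. So assume $n\ge4/\varepsilon$.

On the unit sphere of $V$, each function $v\mapsto\|\Pi_rv\|^2$ is 2-Lipschitz with values in $[0,1]$. That sphere has an $\varepsilon/8$-net with at most $(17/\varepsilon)^{m-1}$ points. Let $\mathcal B$ be the event that, at some net point, the average of $\|\Pi_{r_i}v\|^2$ over $i=2,\dots,n$ differs from $\varphi(v)$ by more than $\varepsilon/4$. Hoeffding's inequality gives $P(\mathcal B)\le\delta$, and $\mathcal B$ is independent of $r_1$.

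Let $\mathcal F$ be the event that $|\hat\varphi-\varphi|>\varepsilon$ somewhere on the sphere. Outside $\mathcal B$ this difference is at most $1/n+\varepsilon/4+\varepsilon/2\le\varepsilon$, so $\mathcal F\subseteq\mathcal B$. Outside $\mathcal F$, the empirical version of (4) gives
$$\frac{\|\hat A\|^2}{\kappa_++\varepsilon}\le\hat S\le\frac{\|\hat A\|^2}{\kappa_--\varepsilon}.$$
Both $\hat S$ and $\|\hat A\|^2$ are always at most $\frac1n\sum\|A_{r_i}\|^2$. Since $\mathcal F$ is symmetric in the contexts,
$$E\Big[\mathbf 1_{\mathcal F}\,\frac1n\sum_i\|A_{r_i}\|^2\Big]=E\big[\mathbf 1_{\mathcal F}\|A_{r_1}\|^2\big]\le P(\mathcal B)\,E\|A_r\|^2\le n\delta M_n .$$
Together with $E\|\hat A\|^2=M_n$, these bounds prove (i).

For (ii), $\varphi(v)=\sum p_\tau\|\Pi_\tau v\|^2$, so Lemma 3 gives $\kappa_\pm\to\kappa$. For each fixed $\varepsilon$ we have $n\delta\to0$. Since $\varepsilon$ is arbitrary, (i) gives
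$$W_n=M_n/\kappa-\|\mu\|^2+o(M_n).$$
The main term is the bracket in the statement. It is at least $M_n$, because $\kappa\le1/2$, so the error is of lower order. **QED.**

**Proof of Thm. 5:** $Q(u)$ is the variance of $u(x)s(x)$ under $f$. If it vanishes, this vector is the same for all $x$. The common value must be zero, since the $s(x)$ are not all parallel. Then $u=0$, since they are nonzero. So $Q$ is positive definite, and Lemma 2 applies.

For any scheme, put $\bar U=\frac1n\sum U_i$. Conditioning on the contexts gives
$$\operatorname{Var}\hat g=\operatorname{Var}(L\bar U)+\frac1{n^2}\sum_iEQ(U_i). \tag{9}$$

Suppose the scheme is unbiased. Let $U$ be the average over $i$ of $U_i$ with its $i$th and $n$th arguments interchanged. Then $U$ meets the hypotheses of Lemma 2. By convexity and Lemma 2(ii),
$$\frac1n\sum_iEQ(U_i)\ge EQ(U)\ge EQ(u_n).$$
Also $L\bar U$ and $LU$ have the same average over orderings, which is $L\hat A$ by Lemma 2(i). Jensen's inequality then gives $\operatorname{Var}(L\bar U)\ge\operatorname{Var}(L\hat A)$. The solution of (2) has $L\bar U=L\hat A$, so it is unbiased and attains both bounds. This proves (i).

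Every baseline scheme also has $L\bar U=L\hat A$. The least possible second term in (9) for such a scheme is $\frac1nE\min_tQ(A_r-t\mathbf 1)$. So (ii) follows from Lemma 2(iii).

For (iii), $s(x)=\mathbf 1_x-\mathbf 1/m$. Hence
$$Lu=\frac{u^\circ}m,\qquad |Lu|^2=\frac{\|u^\circ\|^2}m,\qquad Q(u)=\Big(1-\frac2m\Big)\|u^\circ\|^2+\Big(1-\frac1m\Big)\langle u,\mathbf 1\rangle^2 .$$
So (2) has the same solution as (1), and (9) gives the stated variance. The variance of the best baseline scheme is the same expression with $\sigma^2$ in place of $W_n$. Under the final hypotheses, Thm. 4(ii) gives $W_n/\sigma^2\to0$. The ratio of the two variances therefore tends to
$$\frac{1/m+(1-2/m)}{1/m}=m-1 .$$
**QED.**
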